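# The Price of Learnable Binarization: Tight Error Floors for Stateless Federated Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedBAT lowers the uplink cost of federated learning by training each client's update directly as a sign vector times a step size. Its convergence theorems, however, cover only a variant whose step size is not learned. We determine what learning the update costs in the worst case. Stateless clients apply one fixed, otherwise arbitrary rule to their local objectives, and the server averages their updates with any learning-rate schedule. A rule has *efficiency* $c$ if it attains a fraction $c$ of the best local decrease available to a binary update. Its *floor* is the excess loss, in units of the heterogeneity $\Gamma$, left in its best guarantee that holds for all numbers of clients.

For isotropic quadratic losses in dimension $d$, a zero floor is possible exactly when $c\le 4/(1+\sqrt d)^2$, and post-training binarization already reaches this threshold. Among rules that treat the two signs alike, the optimal floor is $\Theta\big((\ln(cd)/\ln d)^2+c\sqrt d\big)$ for $c\gtrsim(\ln d)^3/d$. Among all rules it is $\Theta(d^{1/3})$ for every fixed $c\le1/49$, so favoring one sign provably helps. Finally, we give an instance on which FedBAT itself, with warm-up and standard decaying learning rates, almost surely keeps an excess loss of at least $(\frac12-o(1))\sqrt d\,\Gamma$.

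## 1. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients (McMahan et al., 2017). In every round, clients upload updates as large as the model, so compressing them matters. A popular format, going back to SignSGD (Bernstein et al., 2018), is a vector of signs with one magnitude, called the step size.

Li et al. (2024) proposed to learn both parts of this message. In their method, FedBAT, a client holding the global model $w$ tries to minimize $F_k(w+\alpha s)$ over $\alpha\ge0$ and $s\in\{\pm1\}^d$. The method performs well in their experiments. Their analysis, however, sets $\alpha$ to the $\ell_\infty$ norm of the latent update, which makes the binarization unbiased. Their Remark 3 suggests that learning $\alpha$ should do better still.

Learning $\alpha$ has a side effect, because a client's step size is also its weight in the aggregate. For the loss $\frac12\|w-z_k\|^2$, the best step size is $\|z_k-w\|_1/d$. A client with a unit residual on one coordinate therefore has weight $1/d$. A client whose unit residual is spread evenly has weight $1/\sqrt d$. A small minority of the second kind can cancel a large majority of the first.

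Counterexamples to particular biased compressors are well known (Section 6). They leave open whether some better client procedure could solve FedBAT's local problem approximately and still converge. In this paper, we answer this question for every fixed stateless rule. Our contributions are the following.

- We prove lower bounds on the floor in terms of efficiency alone. They need no continuity or coordinate symmetry, and they allow unlimited local computation.
- We construct rules that match these bounds on isotropic quadratics, in the ranges given in the abstract. For sign-symmetric rules, the match extends to smooth strongly convex losses with fixed condition number $\kappa$ when $c\le1/(4\kappa^3)$.
- We find the exact largest efficiency compatible with a zero floor on isotropic quadratics.
- We show that the convergence theorems of Li et al. do not extend to their algorithm with warm-up and a learned step size.

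## 2. Preliminaries

There are $N$ clients with losses $F_k:\mathbb R^d\to\mathbb R$, where $d\ge2$, and the goal is to minimize $F=\frac1N\sum_kF_k$. Following Li et al., we measure heterogeneity by $\Gamma=F^*-\frac1N\sum_kF_k^*$, where stars denote minimum values. The binary updates are
$$\mathcal B=\{\alpha s:\ \alpha\ge0,\ s\in\{\pm1\}^d\}.$$
Thus $d$ counts the parameters that share a step size, which in FedBAT form one layer.

Training starts at $w_0=0$. In round $t$, the server draws a uniformly random set $\mathbb S_t$ of $K$ clients, receives $b_t^k\in\mathcal B$ from each, and sets
$$w_{t+1}=w_t+\frac{\gamma_t}{K}\sum_{k\in\mathbb S_t}b_t^k. \tag{1}$$
FedBAT uses $\gamma_t=1$.

We write $\|\cdot\|$ for the Euclidean norm and put $\operatorname{sign}(0)=0$. The map $\operatorname{clip}(\cdot,\alpha)$ projects each coordinate onto $[-\alpha,\alpha]$. FedBAT's operator $\mathcal S(m,\alpha)$ has independent coordinates in $\{\pm\alpha\}$ and mean $\operatorname{clip}(m,\alpha)$.

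## 3. Methodology

### 3.1 Motivations and Objectives

Let $\mathcal F_\kappa$ be the class of $1$-smooth, $\frac1\kappa$-strongly convex losses. The class $\mathcal F_1$ consists of the isotropic quadratics $\frac12\|w-z\|^2+\text{const}$, and it lies in every $\mathcal F_\kappa$.

A **rule** is a measurable map from the local objective $f(m)=F_k(w_t+m)-F_k(w_t)$ to a distribution on $\mathcal B$. All clients use the same rule in all rounds, with independent randomness.

**Definition 1.** A rule has **efficiency** $c\in(0,1]$ on $\mathcal F_\kappa$ if its output $b$ satisfies $\mathbb Ef(b)\le c\min_{\mathcal B}f$ for every $f\in\mathcal F_\kappa$ with $f(0)=0$.

Efficiency $1$ means solving FedBAT's local problem exactly.

**Definition 2.** The **floor** $\Phi$ of a rule on $\mathcal F_\kappa$ is the infimum of all $\Phi'\ge0$ with the following property. For all $D,\delta>0$ there are $R$ and $\gamma_0,\dots,\gamma_{R-1}\ge0$ such that
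$$\frac1R\sum_{t<R}\mathbb EF(w_t)-F^*\le\Phi'\,\Gamma+\delta \tag{2}$$
for all $N\ge K\ge1$ and all $F_1,\dots,F_N\in\mathcal F_\kappa$ whose minimizers have norm at most $D$.

The bounds of Li et al. are likewise uniform in $N$ and $K$, and they tend to zero. Our objective is the smallest floor at a given efficiency.

### 3.2 Mean Responses

For $f(m)=\frac12\|m\|^2-\langle x,m\rangle$ we have $\min_{\mathcal B}f=-\|x\|_1^2/(2d)$. Call $\beta(x)=d\,\mathbb Eb$ the *response* of the rule. Efficiency $c$ says that $2\langle x,\beta(x)\rangle\ge c\|x\|_1^2+d^2\mathbb E\alpha^2$. Hence
$$2\langle x,\beta(x)\rangle\ \ge\ c\|x\|_1^2+\|\beta(x)\|_\infty^2. \tag{3}$$
It also gives $\|\beta(x)\|_\infty\le2\|x\|_1$ and $\mathbb E\|b\|^2\le4\|x\|^2$.

Conversely, a client realizes any desired response $\beta$ by sending $b=\mathcal S(\beta/d,\|\beta\|_\infty/d)$. Let $f\in\mathcal F_\kappa$ and $g=-\nabla f(0)$. Smoothness gives $2d\,\mathbb Ef(b)\le\|\beta\|_\infty^2-2\langle g,\beta\rangle$, and strong convexity gives $2d\min_{\mathcal B}f\ge-\kappa\|g\|_1^2$. So the rule has efficiency $c$ whenever
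$$2\langle g,\beta\rangle-\|\beta\|_\infty^2\ \ge\ \kappa c\,\|g\|_1^2. \tag{4}$$

### 3.3 Three Client Rules

We specify each rule by its response. Let $X$ be the minimizer of $f$, so that $X=g$ when $\kappa=1$.

**Power rule.** Use $\beta=J_\varepsilon(g)$, where $J_\varepsilon(v)_i=\|v\|^\varepsilon\operatorname{sign}(v_i)|v_i|^{1-\varepsilon}$ and $J_\varepsilon(0)=0$.

**Sign rule.** Use $\beta_i=M\operatorname{sign}(g_i)$ if $g_iX_i>0$, and $\beta_i=\frac{M}{2\kappa}\operatorname{sign}(g_i)$ otherwise. Here
$$M=\max\{\|g\|,\,c\|g\|_1\}\ \text{ if }\kappa=1,\qquad M=\tfrac1{2\kappa}\max\{\|g\|,\,4\kappa^3c\|g\|_1\}\ \text{ if }\kappa>1.$$
For $\kappa=c=1$, this rule solves FedBAT's local problem exactly.

**Offset rule** (for $\kappa=1$). Fix a set $I$ of $r=\lfloor d^{2/3}\rfloor$ coordinates. Split $X$ into the sum $S=\sum_{j\in I}X_j$, the centered block $Y=X_I-(S/r)\mathbf 1_I$, and the part $X'$ outside $I$. Use $\beta=\hat\beta/7$, where
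$$\hat\beta_i=(\|X'\|_1+|S|)\operatorname{sign}(X_i)\quad(i\notin I),$$
$$\hat\beta_j=\frac S4+\|X'\|_1+\psi_j,\qquad \psi_j=\frac{\|Y\|_1}{r}\sum_{l\in I}\operatorname{sign}(Y_j-Y_l)\quad(j\in I).$$
The term $\|X'\|_1$ always pushes the block $I$ in the same direction. Informally, the resulting displacement stores the clients' average step size in the model. Each client reads it back as $|S|$ and raises its own weight accordingly.

## 4. Convergence Analysis

**Notations.** Let $n=\lfloor\log_2d\rfloor+1$ and $\ln_+=\max\{\ln,0\}$. Subscripts on $O$ and $\Theta$ list the parameters on which the constants depend. The proofs are in the Appendix.

**Assumption 1.** The rule has efficiency $c$ on $\mathcal F_\kappa$.

**Assumption 2** (used only where stated). The rule is *odd*: replacing $f(m)$ by $f(-m)$ replaces the law of $b$ by that of $-b$.

**Theorem 1.** *Under Assumption 1, for any $\kappa\ge1$, the floor satisfies*
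$$\Phi\ge\Big(\frac1{12n}\ln_+\frac{cd}{2\pi n^{3/2}}\Big)^2\qquad\text{and}\qquad\Phi\ge\frac{(c\sqrt d)^{2/3}}{67}-\frac12 .$$
*Under Assumptions 1 and 2, it also satisfies $\Phi\ge c\sqrt d/272-\frac12$.*

**Theorem 2.** *Let $c_1=1$, and let $c_\kappa=1/(4\kappa^3)$ for $\kappa>1$. For $40n^3/d\le c\le c_\kappa$, the infimum of the floor on $\mathcal F_\kappa$ over rules satisfying Assumptions 1 and 2 is*
$$\Theta_\kappa\Big(\Big(\frac{\ln(cd)}{\ln d}\Big)^2+c\sqrt d\Big).$$
*The power rule or the sign rule attains this order.*

**Theorem 3.** *On $\mathcal F_1$, the offset rule has efficiency $1/49$ and floor $O(d^{1/3})$. Hence, for each fixed $c\le1/49$, the infimum of the floor on $\mathcal F_1$ over all rules of efficiency $c$ is $\Theta_c(d^{1/3})$ as $d\to\infty$.*

**Theorem 4.** *On $\mathcal F_1$, a rule with efficiency $c$ and floor zero exists if and only if $c\le4/(1+\sqrt d)^2$. The threshold is attained by sending $\mathcal S(m,\|m\|_\infty)$, where $m$ is a fixed multiple of the full-precision update $X$.*

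**Remark 1.** The optimal rule in Theorem 4 binarizes after training. In this model, once convergence is required, learning the binary update gives no gain in worst-case efficiency.

**Remark 2.** On $\mathcal F_1$, the minimizer of one randomly chosen client has expected excess loss exactly $\Gamma$. By Theorem 1, for large $d$, every rule of constant efficiency has a worse guarantee than this.

**Remark 3.** For fixed $\theta\in(0,1)$ and large $d$, odd rules of efficiency $d^{\theta-1}$ have optimal floor of order $\theta^2+d^{\theta-1/2}$. So a polynomial gain in efficiency can be bought with a small constant floor, up to a transition at $c=d^{-1/2}$.

## 5. A Hard Instance for FedBAT

The results above keep the rule fixed, whereas the analysis of Li et al. decays the local learning rate. We therefore treat their Algorithm 1 separately, for one layer and exact gradients.

In round $t$, a client starts from $m=0$ and uses learning rate $\eta_t$.

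1. It takes $\tau_0\ge1$ full-precision warm-up steps.
2. It sets $\alpha'=\|m\|_1/d$ and $\alpha=\alpha'e^{\varrho\alpha_e}$, where $\alpha_e$ starts at $0$.
3. It trains $m$ and $\alpha_e$ on $F_k(w_t+\mathcal S(m,\alpha))$ with FedBAT's straight-through derivatives, until $\tau_1\ge\tau_0$ steps have been taken in total. These derivatives satisfy $\partial\mathcal S_i/\partial m_i=\mathbf 1\{|m_i|\le\alpha\}$ and $|\partial\mathcal S_i/\partial\alpha|\le2$.
4. It sends $\mathcal S(m,\alpha)$, and the server applies (1) with $\gamma_t=1$.

For $d\ge5$, let $N=2\lceil\sqrt d\rceil$, $p=2/N$ and $a=1/(p(d-1))$. Take $F_k(w)=\frac12\|w-z_k\|^2$, with $z_k=(1,0,\dots,0)$ for $N-2$ clients and $z_k=\pm(0,a,\dots,a)$ for the other two.

**Theorem 5.** *On this instance, fix any $K$, $\varrho$, $1\le\tau_0\le\tau_1$ and starting point. Let $\eta_t>0$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Almost surely, either $\|w_t\|\to\infty$ or $w_t$ converges to a point $w^\circ$ with*
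$$F(w^\circ)-F^*=\big(\tfrac12+O(d^{-1/2})\big)\sqrt d\,\Gamma .$$

This does not contradict the theorems of Li et al., which exclude warm-up and fix $\alpha=\|m\|_\infty$. The failure arises because, at small learning rates, $\alpha$ stays close to its initial value.

## 6. Related Work

### 6.1 Communication-Efficient Federated Learning

Karimireddy et al. (2019) gave counterexamples for SignSGD and repaired it with error feedback, which needs client memory. Chen et al. (2020) traced its failure on heterogeneous data to the gap between median and mean. Safaryan and Richtárik (2021) noted that signs alone cannot detect a reweighting of the clients. Beznosikov et al. (2023) showed that distributed descent with a biased compressor can diverge. Jiang et al. (2026) exhibited a gradient floor for a variance-reduced majority vote. These results concern particular algorithms or messages without a magnitude. They do not bound what the best rule with a freely chosen step size can achieve.

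Closest in spirit is Wang (2026), who gives a sharp trade-off between bias and conditioning for a class of full-precision local updates. To our knowledge, no trade-off between local progress and floor was known for binary updates. One-bit schemes in which the server undoes a random rotation (Vargaftik et al., 2022) lie outside (1).

### 6.2 Binarization and Almost Linear Maps

The step size $\|x\|_1/d$ comes from Rastegari et al. (2016). Several of our tools are also borrowed. That an estimating equation for the mean must be linear is a form of Osband's principle (Osband, 1985), which underlies Theorem 4. Iterating an approximate parallelogram law over $\log d$ scales goes back to Enflo, Lindenstrauss and Pisier (1975). The map $J_\varepsilon$ is a normalized Mazur map, whose derivative at $\varepsilon=0$ is the quasi-linear map of Kalton and Peck (1979). Damping the coordinates on which update and gradient disagree resembles the cautious optimizers of Liang et al. (2024). Theorem 5 uses the ODE method of Kushner and Clark (1978).

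## 7. Conclusion

For fixed stateless rules, progress on FedBAT's local objective is paid for with global bias. On isotropic quadratics, the price is zero exactly up to efficiency $4/(1+\sqrt d)^2$. At any fixed efficiency up to $1/49$, it has order $\sqrt d\,\Gamma$ for odd rules and $d^{1/3}\Gamma$ for general rules.

These are worst-case statements with unoptimized constants, and they do not dispute FedBAT's empirical accuracy. The instances behind Theorem 1 use a number of clients that depends on the rule and the schedule. We have not determined the optimal floor for $c$ between the threshold and $40n^3/d$, for $c>c_\kappa$, or for general rules beyond Theorem 3. General rules that change between rounds also remain open.

---

## A. Proof of Theorem 1

### A.1 Additional Notation

It suffices to treat $\kappa=1$ and $\Phi<\infty$. For $\rho\in(0,1)$, put $\lambda=\frac{1+\rho}{1-\rho}$. Call $\beta:\mathbb R^d\to\mathbb R^d$ a **$(c,\rho)$-map** if it is continuous and positively homogeneous, satisfies (3), and satisfies, for all finite families $(x_j)$,
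$$\sum_j\beta(x_j)=0\quad\Longrightarrow\quad\Big\|\sum_jx_j\Big\|\le\rho\sum_j\|x_j\|. \tag{5}$$

### A.2 Key Lemmas

**Lemma 1** (A small floor forces near-linearity). *Suppose a rule has efficiency $c$ and floor $\Phi<\rho^2/(1-\rho^2)$ on $\mathcal F_1$. Then a $(c',\rho)$-map exists for every $c'\in(0,c)$. It can be taken odd if the rule is odd.*

**Lemma 2** (A nearly Euclidean norm). *Given a $(c,\rho)$-map, let $\vartheta=1$ if it is odd and $\vartheta=\sqrt\lambda$ otherwise. There is a norm $\|\cdot\|_\circ$ on $\mathbb R^d$ such that:*

*(a) for each $i$, some $u^i$ has $\|u^i\|_\circ=1$ and $u^i_i\ge1/(2\lambda)$;*

*(b) $\|u\|_1^2\le(2\vartheta/c)\,\|u\|_\circ\|u\|$ for all $u$;*

*(c) $\|u+v\|_\circ^2+\|u-v\|_\circ^2\le2\lambda^{10}(\|u\|_\circ^2+\|v\|_\circ^2)$ for all $u,v$.*

**Lemma 3** (Bounding a diagonal). *Suppose a norm satisfies $\|u\|_1^2\le A\|u\|_\circ\|u\|$ for all $u$. Let $T$ be a $d\times d$ matrix and $W\sim N(0,I_d)$. Let $\ell_k$ be the supremum of $\mathbb E\|TPW\|_\circ$ over orthogonal projections $P$ of rank at most $k$. Then*
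$$\sum_{i=1}^d|T_{ii}|^{2/3}\le\sum_{k\in\{1,2,4,\dots,2^{n-1}\}}\Big(\frac\pi2A\ell_k\Big)^{2/3}.$$

### A.3 Completing the Proof of Theorem 1

Take any $\rho$ with $\rho^2/(1-\rho^2)>\Phi$ and any $c'<c$. Apply Lemmas 1 and 2, and let $T$ have columns $u^i$. Lemma 3 gives
$$d\,(2\lambda)^{-2/3}\le\sum_k(\pi\vartheta\ell_k/c')^{2/3}. \tag{6}$$
We bound $\ell_k$ in two ways.

First, $\mathbb E\|TPW\|_\circ\le\mathbb E\|PW\|_1\le\sqrt{dk}$. Also $\sum_kk^{1/3}\le d^{1/3}/(1-2^{-1/3})$. Since $2\pi(1-2^{-1/3})^{-3/2}<68$, (6) yields
$$\lambda\vartheta\ge c'\sqrt d/68. \tag{7}$$

Second, for independent symmetric random vectors $U,U'$, part (c) gives
$$\mathbb E\|U+U'\|_\circ^2\le\lambda^{10}\big(\mathbb E\|U\|_\circ^2+\mathbb E\|U'\|_\circ^2\big).$$
Halving the sum $TW=\sum_iW_iu^i$ at most $n$ times shows that $\mathbb E\|TW\|_\circ^2\le\lambda^{10n}d$. By Jensen's inequality, $\ell_k\le\mathbb E\|TW\|_\circ\le\lambda^{5n}\sqrt d$. The sum in (6) has $n\ge2$ terms, so
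$$\lambda^{6n}\ge\lambda^{5n+1}\vartheta\ge\frac{c'd}{2\pi n^{3/2}}. \tag{8}$$

Finally,
$$\frac{\rho^2}{1-\rho^2}=\frac{(\lambda-1)^2}{4\lambda}=\sinh^2\!\Big(\frac{\ln\lambda}2\Big)\ge\max\Big\{\frac{\ln^2\lambda}4,\ \frac\lambda4-\frac12\Big\}.$$
Insert (7) and (8), and use $4\cdot68^{2/3}<67$. Letting $c'\uparrow c$ and $\rho^2/(1-\rho^2)\downarrow\Phi$ gives the three bounds. ∎

### A.4 Deferred Proofs of Key Lemmas

***Proof of Lemma 1.*** Let $\beta_0$ be the response of the rule, and let $U$ be uniform on the unit ball. For $\sigma\in(0,1)$, define
$$\beta_\sigma(x)=\mathbb E\beta_0(x+\sigma U),\qquad\beta(x)=\|x\|\,\beta_\sigma(x/\|x\|),\qquad\beta(0)=0.$$
Both maps are continuous because $\beta_0$ is locally bounded. Both are odd if $\beta_0$ is.

For a unit vector $x$, average (3) at $x+\sigma U$ and apply Jensen's inequality. This gives
$$2\langle x,\beta(x)\rangle\ge c\|x\|_1^2+\|\beta(x)\|_\infty^2-O_d(\sigma).$$
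As $\|x\|_1\ge1$, the map $\beta$ satisfies (3) with $c'$ once $\sigma$ is small. Fix $\Phi'\in(\Phi,\rho^2/(1-\rho^2))$, and shrink $\sigma$ further so that
$$4\delta:=\rho^2-\Phi'(1-\rho^2+\sigma^2)>0.$$

Suppose (5) fails. Let $X$ equal $x_j/\|x_j\|$ with probability proportional to $\|x_j\|$. Then $\mathbb E\beta_\sigma(X)=0$ and $\mu:=\|\mathbb EX\|>\rho$. Take the $R$ and $\gamma_t$ that (2) provides for $\Phi'$, $\delta$ and $D=2$. Draw $N=K^3$ independent copies $z_k$ of $X+\sigma U$, set $F_k(w)=\frac12\|w-z_k\|^2$, and let $K\to\infty$.

Some client is selected twice with probability at most $R^2K^2/N\to0$. Condition on a selection without repeats. Given the past, the updates of round $t$ are then i.i.d. with mean $\frac1d\mathbb E\beta_\sigma(X-w_t)$ and second moment at most $4(2+\|w_t\|)^2$. This mean is continuous in $w_t$ and vanishes at $0$. By induction, $w_t\to0$ in probability for every $t\le R$.

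Meanwhile the minimizer of $F$ tends to $\mathbb EX$ in probability, and $2\,\mathbb E\Gamma\le1-\mu^2+\sigma^2$. Average (2) over the $z_k$ and apply Fatou's lemma to get
$$\mu^2\le\Phi'(1-\mu^2+\sigma^2)+2\delta.$$
Since $\mu>\rho$, this gives $4\delta\le2\delta$, a contradiction. ∎

***Proof of Lemma 2.*** By Brouwer's theorem, a continuous map $H:\mathbb R^d\to\mathbb R^d$ with $\langle x,H(x)\rangle>0$ on some sphere about the origin has a zero. By (3), this applies to $\beta-y$ for every $y$. So $\beta$ is onto. Define
$$G(y)=\inf\Big\{\sum_j\|x_j\|:\ \sum_j\beta(x_j)=y\Big\},\qquad\|y\|_*=\max\{G(y),G(-y)\}.$$
The function $G$ is finite, subadditive and positively homogeneous. If $\sum_j\beta(x_j)=-\beta(x)$, then (5) gives $\|x\|\le\lambda\sum_j\|x_j\|$. Thus $G(\beta(x))\le\|x\|\le\lambda G(-\beta(x))$, and therefore
$$\|x\|\le\lambda\|\beta(x)\|_*,\qquad\|y\|_*\le\lambda G(-y). \tag{9}$$
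In particular $\|\cdot\|_*$ is a norm. Let $\|\cdot\|_\circ$ be its dual.

(a) If $\beta(x)=e_i$, then (3) gives $x_i\ge\frac12$. So $\|e_i\|_*\ge1/(2\lambda)$ by (9). Take $u^i$ to be a norming functional of $e_i$.

(b) Let $\|u\|=1$. The map $H(a)=\beta(a+u)+\beta(a-u)$ satisfies $\langle a,H(a)\rangle\ge c\|a\|^2-O_d(1+\|a\|)$, so it has a zero $a$. If $\beta$ is odd, take $a=0$. In general, (5) gives $\|a\|\le\rho\sqrt{1+\|a\|^2}$, and hence
$$1+\|a\|\le\frac{1+\rho}{\sqrt{1-\rho^2}}=\sqrt\lambda.$$
In both cases $y=\beta(a+u)=-\beta(a-u)$ has $\|y\|_*\le\vartheta$. By (3),
$$4\langle u,y\rangle=2\langle a+u,y\rangle+2\langle a-u,-y\rangle\ge c\big(\|a+u\|_1^2+\|a-u\|_1^2\big)\ge2c\|u\|_1^2.$$
So $\|u\|_\circ\ge c\|u\|_1^2/(2\vartheta)$.

(c) Let $y=\beta(x)$, $y'=\beta(x')$ and $\beta(z)=-y-y'$. Since $\lambda-1=2\rho/(1-\rho)$, (9) and (5) give
$$\|y+y'\|_*\le\lambda\|z\|\le\lambda\big[\|x+x'\|+(\lambda-1)(\|x\|+\|x'\|)\big].$$
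Choose $x''$ with $\beta(x'')=-y'$. By (5), $\|x''\|\le\lambda\|x'\|$ and $\|x'+x''\|\le(\lambda-1)\|x'\|$. Applying the last display also to $x$ and $x''$, we get for both signs
$$\|y\pm y'\|_*\le\lambda\big[\|x\pm x'\|+(\lambda^2-1)(\|x\|+\|x'\|)\big].$$
Now use Minkowski's inequality, the parallelogram law, the bound $1+\sqrt2(\lambda^2-1)\le\lambda^3$, and (9):
$$\|y+y'\|_*^2+\|y-y'\|_*^2\le2\lambda^8(\|x\|^2+\|x'\|^2)\le2\lambda^{10}(\|y\|_*^2+\|y'\|_*^2).$$
The operator $(y,y')\mapsto(y+y',y-y')$ is its own transpose, so the same bound holds for the dual norm. ∎

***Proof of Lemma 3.*** For any centered Gaussian vector $Z$, the hypothesis and the Cauchy–Schwarz inequality give
$$\Big(\sum_i\sqrt{\mathbb EZ_i^2}\Big)^2=\frac\pi2\big(\mathbb E\|Z\|_1\big)^2\le\frac\pi2A\;\mathbb E\|Z\|_\circ\;\mathbb E\|Z\|. \tag{10}$$
Let $T=\sum_l\sigma_lq_lv_l^\top$ be a singular value decomposition with $\sigma_1\ge\sigma_2\ge\cdots$. Put $L_k=\frac\pi2A\ell_k$.

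First take $Z=\sum_{l\le k}W_lq_l$. Its coordinate variances lie in $[0,1]$ and sum to $k$. So the left side of (10) is at least $k^2$, and $\mathbb E\|Z\|\le\sqrt k$. The function $\mathbb E\|\sum_la_lW_lq_l\|_\circ$ is even and convex in each $a_l$, hence nondecreasing in $|a_l|$. Therefore $\sigma_k\mathbb E\|Z\|_\circ\le\ell_k$, and (10) gives
$$\sigma_k\le L_kk^{-3/2}.$$

Next let $P_k$ project onto the span of the $v_l$ with $k\le l<2k$, and take $Z=TP_kW$. Its coordinates have standard deviations $\nu_i=\|P_kT^\top e_i\|$, and $\mathbb E\|Z\|\le\sigma_k\sqrt k$. So (10) gives $\sum_i\nu_i\le L_k/\sqrt k$. Since $|(TP_k)_{ii}|\le\nu_i\|P_ke_i\|$, Hölder's inequality yields
$$\sum_i|(TP_k)_{ii}|^{2/3}\le\Big(\sum_i\nu_i\Big)^{2/3}\Big(\sum_i\|P_ke_i\|^2\Big)^{1/3}\le L_k^{2/3}.$$
Sum over $k=1,2,4,\dots,2^{n-1}$, using $\sum_kP_k=I_d$ and the subadditivity of $t^{2/3}$. ∎

## B. Proof of Theorem 2

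### B.1 Additional Notation

Let $w^*$ minimize $F$ and let $z_k$ minimize $F_k$. At a model $w$, write $x=w^*-w$, $\xi=z_k-w^*$ and $X=x+\xi$. Let $\mathbb E_k$ denote the average over clients, and put $\zeta^2=\mathbb E_k\|\xi\|^2$. Smoothness and strong convexity give
$$F(w)-F^*\le\tfrac12\|x\|^2,\qquad\zeta^2\le2\kappa\Gamma,\qquad\|w^*\|\le\sqrt\kappa D.$$
We use $\gamma_t=R^{-1/2}$ and write $\operatorname{Av}=\frac1R\sum_{t<R}\mathbb E$. Terms $o(1)$ vanish as $R\to\infty$, uniformly over the instances in Definition 2. The vector $x|x|$ has coordinates $x_i|x_i|$.

### B.2 Key Lemmas

**Lemma 4** (Average drift). *Consider a rule realized as in Section 3.2, with $\|\beta\|_\infty\le C\|X\|$. Let $V\ge0$ be differentiable with $V(0)=0$, and suppose that for some $q\ge2$,*
$$\|\nabla V(x+h)-\nabla V(x)\|\le C(1+\|x\|+\|h\|)^{q-2}\|h\|.$$
*Then $\operatorname{Av}\langle\nabla V(x),\mathbb E_k\beta\rangle\le o(1)\,(1+\operatorname{Av}\|x\|^q)$.*

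**Lemma 5** (Cubic drift). *Let $H\ge1$ and $\|X\|/(2\kappa^2)\le M\le H\|X\|$. Suppose $\|\psi\|_\infty\le M$ and $\langle X|X|,\psi\rangle\ge M\|X\|^2/(2\kappa)$. Then for every $x$,*
$$\langle x|x|,\psi\rangle\ge\frac{\|x\|^3}{12\kappa^3}-120\kappa^2H\|X-x\|^2\|x\|.$$

### B.3 Completing the Proof of Theorem 2

Put $\theta=\ln(cd)/\ln d$.

**Lower bound.** Since $cd\ge(2\pi n^{3/2})^2$, the first bound of Theorem 1 is $\Omega(\theta^2)$. If $c\sqrt d\ge272$, the last bound is at least $c\sqrt d/544$. Otherwise $c\sqrt d\le1088\,\theta^2$, because $t/\ln^2t$ increases for $t\ge e^2$.

For the upper bound, put $\varepsilon=2\ln(\kappa cd)/\ln d=O_\kappa(\theta)$. Both rules used below are odd.

**Upper bound when $\varepsilon\le1/(4\kappa)$.** Use the power rule. We have $\|\beta\|_\infty^2\le\|g\|^2\le\langle g,\beta\rangle$ and, by Hölder's inequality,
$$\langle g,\beta\rangle=\|g\|^\varepsilon\sum_i|g_i|^{2-\varepsilon}\ge d^{\varepsilon/2-1}\|g\|_1^2=\kappa c\|g\|_1^2.$$
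So (4) holds.

For $a,b\ge0$ we have $|a^{1+\varepsilon}b^{1-\varepsilon}-ab|\le\varepsilon\max\{a,b\}^2$. This follows from $t^\varepsilon-1\le\varepsilon t$ and $1-t^{-\varepsilon}\le\varepsilon t$ for $t\ge1$. Summing over the coordinates of $x/\|x\|$ and $g/\|g\|$ gives
$$\langle J_{-\varepsilon}(x),J_\varepsilon(g)\rangle\ge\langle x,g\rangle-2\varepsilon\|x\|\|g\|.$$
Let $q=2+\varepsilon$ and $V=\|x\|_q^q/q$, so that $\nabla V=\|x\|^\varepsilon J_{-\varepsilon}(x)$. Since $\langle x,\mathbb E_kg\rangle\ge\|x\|^2/\kappa$ and $\mathbb E_k\|g\|\le\|x\|+\zeta$,
$$\langle\nabla V,\mathbb E_k\beta\rangle\ge\frac{\|x\|^q}{2\kappa}-2\varepsilon\zeta\|x\|^{q-1}.$$
Lemma 4 and Jensen's inequality give $(\operatorname{Av}\|x\|^q)^{1/q}\le4\kappa\varepsilon\zeta+o(1)$. Hence $\Phi\le16\kappa^3\varepsilon^2=O_\kappa(\theta^2)$.

**Upper bound when $\varepsilon>1/(4\kappa)$.** Now $\theta=\Omega_\kappa(1)$, and we use the sign rule. For $\kappa=1$, we have $\langle g,\beta\rangle=M\|g\|_1$. For $\kappa>1$, we have $\langle g,\beta\rangle\ge M\|g\|_1/(2\kappa)$. In both cases $\langle g,\beta\rangle\ge\max\{M^2,\kappa c\|g\|_1^2\}$, which gives (4).

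Let $E=\{i:g_iX_i>0\}$. Strong convexity and co-coercivity give $\langle g,X\rangle\ge\max\{\|X\|^2/\kappa,\|g\|^2\}$. Thus
$$\|g\|\|X_E\|\ge\langle g,X\rangle\ge\|g\|\|X\|/\sqrt\kappa.$$
It follows that
$$\langle X|X|,\beta\rangle\ge M\Big(\|X_E\|^2-\frac{\|X\|^2}{2\kappa}\Big)\ge\frac{M\|X\|^2}{2\kappa}.$$
So Lemma 5 applies with $H=1+2\kappa^2c\sqrt d$. Lemma 4 with $V=\|x\|_3^3/3$ then gives
$$(\operatorname{Av}\|x\|^3)^{2/3}\le1440\kappa^5H\zeta^2+o(1).$$
Hence $\Phi=O_\kappa(1+c\sqrt d)$. ∎

### B.4 Deferred Proofs of Key Lemmas

***Proof of Lemma 4.*** With $\gamma=R^{-1/2}$, write $x_{t+1}=x_t-\gamma h_t$. Then $\mathbb E[h_t\mid x_t]=\mathbb E_k\beta/d$ and $\|h_t\|\le C'(1+\|x_t\|)$, where constants $C'$ depend only on $C,d,\kappa,D,q$. Taylor's formula gives
$$\mathbb EV(x_{t+1})\le\mathbb EV(x_t)-\frac\gamma d\,\mathbb E\langle\nabla V(x_t),\mathbb E_k\beta\rangle+C'\gamma^2(1+\mathbb E\|x_t\|^q).$$
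Sum over $t<R$ and divide by $\gamma R/d$, using $V\ge0$ and $V(x_0)\le C'$. ∎

***Proof of Lemma 5.*** Put $\xi=X-x$. First suppose $\|\xi\|\le\|x\|/(10\kappa)$. Since $\big\|x|x|-X|X|\big\|_1\le\|\xi\|(\|x\|+\|X\|)$,
$$\langle x|x|,\psi\rangle\ge\frac M\kappa(0.405-0.21)\|x\|^2\ge\frac{\|x\|^3}{12\kappa^3}.$$
Otherwise $\|x\|\le10\kappa\|\xi\|$ and $\|X\|\le11\kappa\|\xi\|$. Then $\langle x|x|,\psi\rangle\ge-M\|x\|^2\ge-110\kappa^2H\|\xi\|^2\|x\|$, while $\|x\|^3/(12\kappa^3)\le9\|\xi\|^2\|x\|$. ∎

## C. Proof of Theorem 3

The lower bound is in Theorem 1. For the upper bound we keep the notation of B.1, and now $\mathbb E_k\xi=0$. Split $x$ into $s,y,x'$ in the same way as $X$, so that
$$\|x\|^2=s^2/r+\|y\|^2+\|x'\|^2.$$
Replace $\zeta$ by $\max\{\zeta,\zeta_0\}$ for an arbitrarily small fixed $\zeta_0>0$, whose contribution is absorbed in $\delta$. Below, $C$ denotes absolute constants.

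**Efficiency.** Let $Q=\|X'\|_1+|S|+\|Y\|_1\ge\|X\|_1$. The vector $\psi$ has sum zero, and
$$\langle Y,\psi\rangle=\frac{\|Y\|_1}{2r}\sum_{j,l}|Y_j-Y_l|\ge\tfrac12\|Y\|_1^2.$$
Hence $\langle X,\hat\beta\rangle\ge\|X'\|_1^2+S^2/4+\|Y\|_1^2/2\ge Q^2/7$. Also $\|\hat\beta\|_\infty\le Q$. So $\beta=\hat\beta/7$ satisfies (4) with $c=1/49$.

**Step 1: the sum $s$.** By (3),
$$\langle x,\beta\rangle\ge\langle X,\beta\rangle-\|\xi\|_1\|\beta\|_\infty\ge\tfrac1{98}\|X\|_1^2-\tfrac12\|\xi\|_1^2.$$
Thus $\langle x,\mathbb E_k\beta\rangle\ge\frac1{98}\|x\|_1^2-\frac12d\zeta^2$. Lemma 4 with $V=\|x\|^4$ shows that $\operatorname{Av}\|x\|^4$ stays bounded as $R\to\infty$. So the right side of that lemma is $o(1)$ whenever $q\le4$. With $V=\|x\|^2$ we obtain
$$\operatorname{Av}s^2\le\operatorname{Av}\|x\|_1^2\le49d\zeta^2+o(1). \tag{11}$$

**Step 2: the block $y$.** For $V=\|y\|_3^3/3$, we have $\langle\nabla V,\hat\beta\rangle=\langle y|y|,\psi\rangle$. Since $\big|a|a|-b|b|\big|\ge\frac12(a-b)^2$,
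$$\langle Y|Y|,\psi\rangle\ge\frac{\|Y\|_1}{4r}\sum_{j,l}(Y_j-Y_l)^2=\tfrac12\|Y\|_1\|Y\|^2.$$
Apply Lemma 5 to $Y$ and $y$ with $M=\|Y\|_1$ and $H=\sqrt r$, noting that $\|Y-y\|\le\|\xi\|$. Lemma 4 then gives
$$\operatorname{Av}\|y\|^2\le C\sqrt r\,\zeta^2+o(1). \tag{12}$$

**Step 3: the remaining coordinates.** Let $s_0=\sqrt d\,\zeta$. Let $\chi$ equal $1$ on $[-s_0,s_0]$, vanish outside $[-2s_0,2s_0]$, and interpolate linearly in between. Define
$$\Lambda(s)=\frac2r\int_s^\infty\chi\in\Big[0,\frac{6s_0}r\Big],\qquad v_i=(|x_i|-\Lambda(s))_+\quad(i\notin I),\qquad V=\tfrac13\|v\|_3^3.$$
This $V$ satisfies the hypothesis of Lemma 4 with $q=4$, uniformly because $\zeta\ge\zeta_0$. Its gradient is
$$\nabla V=\sum_{i\notin I}v_i^2\operatorname{sign}(x_i)e_i+\frac2r\chi(s)\|v\|^2\mathbf 1_I.$$

Suppose first that $\|v\|\ge8\zeta$. If $x_iX_i\le0$, then $v_i\le|\xi_i|$. So, with $\omega=\min\{1,\|\xi\|^2/\|v\|^2\}$,
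$$\langle\nabla V,\hat\beta\rangle\ge\|v\|^2\Big[\underbrace{|S|(1-2\omega)+\tfrac12\chi(s)S}_{B_1}+\underbrace{\|X'\|_1(1-2\omega+2\chi(s))}_{B_2}\Big].$$
We have $\mathbb E_k\omega\le1/64$ and $\mathbb E_k[\|\xi\|\omega]\le\zeta^2/\|v\|$. For any seminorm $\mathcal N\le H\|\cdot\|$, Jensen's inequality and the triangle inequality therefore give
$$\mathbb E_k[\mathcal N(X)(1-2\omega)]\ge\tfrac34\mathcal N(x)-2H\zeta^2/\|v\|. \tag{13}$$
Taking $\mathcal N(X)=|S|$ yields $\mathbb E_kB_1\ge\frac14|s|-2\sqrt r\zeta^2/\|v\|$. For $B_2$ there are two cases.

- If $|s|\le s_0$, then $\chi(s)=1$, so $\mathbb E_kB_2\ge\|x'\|_1$.
- If $|s|>s_0$, then (13) gives $\mathbb E_kB_2\ge\frac34\|x'\|_1-\frac14s_0\ge\frac34\|x'\|_1-\frac14|s|$.

Since $\|x'\|_1\ge\|v\|$, both cases give $\langle\nabla V,\mathbb E_k\hat\beta\rangle\ge\frac34\|v\|^3-2\sqrt r\zeta^2\|v\|$.

If instead $\|v\|<8\zeta$, then $\langle\nabla V,\hat\beta\rangle\ge-\frac32\|v\|^2\|X\|_1\ge-96\zeta^2\|X\|_1$. So at every $x$,
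$$\langle\nabla V,\mathbb E_k\hat\beta\rangle\ge\tfrac34\|v\|^3-2\sqrt r\zeta^2\|v\|-C\zeta^2(\|x\|_1+\sqrt d\,\zeta).$$
By Lemma 4 and (11), the number $m=(\operatorname{Av}\|v\|^3)^{1/3}$ satisfies $m^3\le C(\sqrt r\zeta^2m+\sqrt d\,\zeta^3)+o(1)$. Hence $m^2\le C(\sqrt r+d^{1/3})\zeta^2+o(1)$.

Finally, $\|x'\|^2\le2\|v\|^2+2\Lambda(s)\|x\|_1$. Together with (11) and (12), this gives
$$\operatorname{Av}\|x\|^2\le C\Big(\frac dr+\sqrt r+d^{1/3}\Big)\zeta^2+o(1)\le Cd^{1/3}\zeta^2+o(1).\qquad∎$$

## D. Proof of Theorem 4

**Sufficiency.** Take $\beta(x)=ax$ with $a=2\sqrt d/(1+\sqrt d)$. Suppose $|x_1|=\|x\|_\infty$. By the Cauchy–Schwarz inequality,
$$2a\|x\|^2-a^2x_1^2\ge\Big(\frac1{a(2-a)}+\frac{d-1}{2a}\Big)^{-1}\|x\|_1^2=\frac{4\|x\|_1^2}{(1+\sqrt d)^2}.$$
This is (4). Since $\mathbb E_k\beta(X)=ax$, Lemma 4 with $V=\|x\|^2$ shows that the floor is zero.

**Necessity.** Suppose the floor is zero, and fix $c'<c$. Lemma 1 provides a $(c',\rho)$-map $\beta_\rho$ for every $\rho\in(0,1)$, and each such map is onto. Choose $x^{i,\pm}$ with $\beta_\rho(x^{i,\pm})=\pm e_i$. By (3), these vectors have norm at most $2/c'$. By (5), $x^{i,-}=-x^{i,+}+O(\rho)$, with constants depending on $d$ and $c'$.

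Let $B_\rho$ have columns $x^{i,+}$. For a unit vector $x$, cancel $\beta_\rho(x)$ by nonnegative multiples of the vectors $\pm e_i$, and apply (5). This gives
$$x=B_\rho\beta_\rho(x)+O(\rho).$$
Along a sequence $\rho\to0$, the matrices $B_\rho$ converge to some $B$. As $\beta_\rho(x)$ is bounded, $B\beta_\rho(x)\to x$ for every $x$. So $B$ is invertible, and the linear map $B^{-1}=\lim\beta_\rho$ satisfies (3) with $c'$.

The matrices satisfying (3) form a convex set that is invariant under conjugation by signed permutations. Averaging shows that this set contains some $aI_d$. Test (3) at $x=(1,t,\dots,t)$ with $t=1/(1+\sqrt d)$. Here $\|x\|_1^2=d$ and $\|x\|^2=2\sqrt d/(1+\sqrt d)$, so
$$c'd\le2a\|x\|^2-a^2\le\|x\|^4=\frac{4d}{(1+\sqrt d)^2}.$$
Let $c'\uparrow c$. ∎

## E. Proof of Theorem 5

**The mean update.** Let $X=z_k-w_t$, $\eta=\eta_t$ and $\varphi=\tau_0/\tau_1$. The following estimates are uniform over bounded $X$ as $\eta\to0$.

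Warm-up gives $m=\eta\tau_0X+O(\eta^2)$ and $\alpha'=\eta\tau_0\|X\|_1/d+O(\eta^2)$. Each later step changes $\alpha_e$ by $O(\eta\alpha)$, so $\alpha=\alpha'+O(\eta^3)$ throughout. Each later step also adds $\eta X_i+O(\eta^2)$ to $m_i$, unless $|m_i|>\alpha$, in which case $m_i$ is unchanged. So an increment is skipped only beyond the clipping level, and restoring it would change $\operatorname{clip}(m_i,\alpha)$ by $O(\eta^2)$. The uploaded update therefore has size $O(\eta)$ and mean
$$\eta\tau_1\operatorname{clip}\big(X,\varphi\|X\|_1/d\big)+O(\eta^2).$$

**The limiting flow.** Consider $\dot w=\mathbb E_k\operatorname{clip}(z_k-w,\varphi\|z_k-w\|_1/d)$. Its right side is globally Lipschitz. Write $w=(u,v)\in\mathbb R\times\mathbb R^{d-1}$, and let $A_0,A_+,A_-$ be the clipping levels of the three kinds of client. Then
$$\dot v_i=-(1-p)\operatorname{clip}(v_i,A_0)+\frac p2\big[\operatorname{clip}(a-v_i,A_+)-\operatorname{clip}(a+v_i,A_-)\big].$$
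We have $A_0\ge\varphi\|v\|_1/d$ and $|A_+-A_-|\le2\varphi\|v\|_1/d$. If $v_i=\|v\|_\infty$, it follows that
$$\dot v_i\le-(1-2p)\varphi\|v\|_1/d\le-\nu\|v\|_\infty,\qquad\nu:=(1-2p)\varphi/d>0.$$
The case $v_i=-\|v\|_\infty$ is symmetric. So $\|v\|_\infty$ decays at rate at least $\nu$.

On the line $v=0$,
$$\dot u=h(u):=\frac{(1-p)\varphi}d(1-u)-p\operatorname{clip}\Big(u,\frac\varphi d\big(|u|+\tfrac1p\big)\Big).$$
The function $h$ has slope at most $-\nu$, with $h(0)>0$ and $h(\varphi/(pd))<0$. Its unique zero $u^\circ$ therefore lies in $(0,1/(pd))$. Put $w^\circ=(u^\circ,0)$. By the Lipschitz property, for a large enough $C$, the function $V(w)=|u-u^\circ|+C\|v\|_\infty$ decays along every trajectory at rate at least $\nu/2$.

**Tracking the flow.** Fix an integer $B\ge1$. Over all sufficiently late rounds with $V(w_t)\le B+1$, the deviations of the server's step from its conditional mean are martingale differences of size $O(\eta_t)$. Their sum converges almost surely because $\sum\eta_t^2<\infty$. The $O(\eta_t^2)$ errors are summable too.

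Measure time by $\tau_1\sum\eta_t$. By Grönwall's inequality, iterates starting late from $V(w_t)\le B$ follow the flow for time $2/\nu$, with an error that tends to $0$ as $t\to\infty$. During such a window, $V$ exceeds its initial value by at most $o(1)$. At its end, $V$ is at most half its initial value plus $o(1)$. Hence, if $V(w_t)\le B$ infinitely often, then $V(w_t)\to0$. Taking all $B$ shows that almost surely $w_t\to w^\circ$ or $\|w_t\|\to\infty$.

**The excess loss.** The minimizer of $F$ is $(1-p,0)$, and $p=d^{-1/2}(1+O(d^{-1/2}))$. Therefore
$$F(w^\circ)-F^*=\tfrac12(1-p-u^\circ)^2=\tfrac12+O(d^{-1/2}),$$
$$\Gamma=\frac12\Big(p(1-p)+\frac1{p(d-1)}\Big)=\frac{1+O(d^{-1/2})}{\sqrt d}.\qquad∎$$
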